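# The Stability of Greedy Cycle Removal in Bayesian Network Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that induce Bayesian networks from independence tests can misorient edges and thereby create directed cycles. The Grow-Shrink algorithm of Margaritis and Thrun repairs its graph by repeatedly removing an edge that lies on the most cycles and then reinserting the removed edges in reverse. We determine how many edges this repair can change when the graph has $n$ nodes and $k\ge2$ wrong edges. The worst case is $\Theta(n\sqrt k\log^2k)$ for $k\le n^{2-\varepsilon}$, where $\varepsilon>0$ is fixed. As a heuristic for Minimum Feedback Arc Set on graphs without parallel edges, the removal rule has approximation ratio $\Theta(n)$. Under a fixed degree bound of at least 9, and when no wrong edge points back more than $s$ layers of the true network, the worst case is $\Theta(\min\{n,\,sk\log k\})$. The repair can also fail to produce an acyclic graph: five wrong edges in a network with bounded Markov blankets can leave $\Omega(n)$ disjoint cycles. All lower bounds hold however ties are broken.

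**Keywords:** Bayesian network induction, stability, feedback arc set, greedy algorithms, entropy.

## 1 Introduction

Many decisions about the structure of a Bayesian network can be made by examining a few variables at a time. This is attractive because small tests need little data. One also hopes that a mistake made in one neighborhood will stay in that neighborhood.

Acyclicity, however, is a global requirement, and edges that were oriented independently may violate it. The Grow-Shrink (GS) algorithm of Margaritis and Thrun [MT99] provides for this explicitly. In its plain version, steps 1 to 3 find Markov blankets, neighbors and edge directions. Step 4 repeatedly removes an edge lying on the largest number of directed cycles, and step 5 puts the removed edges back in reverse. The authors mention *stability*, the effect of test errors on the output, but do not analyze it. We ask how stable their repair is: if $k$ edges are wrong before it runs, how many edges can it change?

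Step 4 is the greedy set cover algorithm applied to the cycles of a graph. The standard analysis bounds the number of removals by $O(kn\log n)$ on $n$ nodes, and we know of no better published guarantee. We show that the worst case is

$$\Theta\big(n\sqrt k\,\log^2k\big)\qquad\text{for } 2\le k\le n^{2-\varepsilon},$$

for any fixed $\varepsilon>0$. The upper bound comes from the entropy of a uniformly random cycle. The lower bound shows that the square root and both logarithms are real.

We also settle the case of bounded degree (for any fixed bound of at least 9), which is the setting GS was designed for. There the answer depends on how far back the wrong edges point. Errors between adjacent layers are amplified by a factor of $O(\log k)$, whereas two long-range errors can cause linearly many correct edges to be reversed. Finally, we refute the assertion in [MT99] that step 5 introduces no cycles.

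## 2 Preliminaries

Sets of nodes or edges are written in bold. Graphs are directed and have no loops or parallel edges, although two opposite edges are allowed. Cycles are directed and simple. The notation $\mathbf A\Rightarrow\mathbf C$ stands for all edges from $\mathbf A$ to $\mathbf C$, and either side may be a single node.

An *instance* consists of an acyclic graph $G^*$, the true network, and a graph $G$ on the same nodes, the input to step 4. An edge of $G$ is *right* if it belongs to $G^*$ and *wrong* otherwise. Thus $G$ is part of an instance with at most $k$ wrong edges exactly when it has a feedback arc set of size at most $k$, that is, a set of edges meeting every cycle. We study the procedure in Table 1, with exact cycle counts.

> **Step 4.** Set $\mathbf R\leftarrow\emptyset$. While the graph has a cycle, move an edge lying on the largest number of cycles from the graph to $\mathbf R$.
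>
> **Step 5.** Add the reverse of every edge of $\mathbf R$ to the graph.

*Table 1: The repair steps of the GS algorithm.*

In all our lower bounds, $G$ is obtained from $G^*$ by reversing edges, and the conclusion holds for every way of breaking ties.

Such instances arise from few test errors when blankets are small. Step 3 of GS orients $X\to Y$ if some neighbor of $Y$ not adjacent to $X$, a *witness*, is found dependent with $X$ in each of at most $2^b$ tests that condition on $Y$. Here $b$ is the largest blanket size. Give every node an extra parent with no other neighbors. This doubles the number of nodes, adds no cycles, and gives every original edge a witness. To reverse $X\to Y$, it then suffices that one test errs for each of its witnesses, and that the tests between $Y$ and the extra parent of $X$ all report dependence. At most $b+2^b$ test executions need to err.

For the current graph during step 4, let $N\ge1$ be the number of cycles and let $\Gamma$ be a uniformly random cycle. We write $f(e)$ and $f(X)$ for the probabilities that $\Gamma$ contains the edge $e$ and the node $X$. Step 4 removes an edge attaining $\mu=\max_e f(e)$. Every cycle contains a wrong edge, so with at most $k$ wrong edges

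$$1\le\sum_{e\text{ wrong}}f(e)\le k\mu. \tag{1}$$

In particular, one wrong edge causes at most one removal. We assume $k\ge2$ from now on.

Nodes are *twins* if they have the same parents and the same children in the current graph. Exchanging two twins is an automorphism. Hence, if $\mathbf A$ is a set of twins and $e$ joins a member of $\mathbf A$ to a node $X$, in either direction, then

$$f(e)\le f(X)/|\mathbf A|. \tag{2}$$

## 3 The Decay of the Number of Cycles

Both upper bounds rest on showing that a graph with very many cycles has an edge that does much better than Eq. (1) guarantees. The following lemma converts such a statement into a bound on $|\mathbf R|$.

**Lemma 1.** Let $G$ have at most $k$ wrong edges and let $D\ge1$. Suppose that $\ln N\le\ln k+D\mu$ in every subgraph of $G$ that has a cycle. Then
$$|\mathbf R|\le(D+k)\ln k+D+2.$$

**Proof.** Let $L_r$ be the value of $\ln(N/k)$ after $r$ removals, defined as long as a cycle remains. A removal multiplies $N$ by $1-\mu$, so
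$$L_{r+1}\le L_r-\max\{L_r/D,\;1/k\}.$$
Since $L_0\le D$, we have $L_r\le D\exp(-r/D)$. This is at most $D/k$ for $r=\lceil D\ln k\rceil$. Each further removal lowers $L_r$ by at least $1/k$, and $L_r\ge-\ln k$ while a cycle remains. At most $D+k\ln k+1$ further removals are therefore possible. ∎

## 4 Networks with Bounded Neighborhoods

A *layering* assigns an integer to each node so that the integer increases along every edge of $G^*$. An instance has *reach* at most $s$ if, in some layering, it decreases by at most $s$ along every wrong edge.

**Theorem 1.** Fix $\Delta\ge9$, and let $n\ge4$, $k\ge2$ and $s\ge1$ be integers. Consider the instances with at most $n$ nodes, at most $k$ wrong edges and reach at most $s$, in which each node meets at most $\Delta$ edges of $G$. The largest value of $|\mathbf R|$ among them is
$$\Theta(\min\{n,\;sk\log k\}).$$
The lower bound holds for true networks whose Markov blankets have at most 12 members.

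### Proof of the upper bound

There are at most $\Delta n/2$ edges, so it suffices to prove the bound $O(sk\log k)$.

Consider a subgraph with a cycle. Choose one of its wrong edges uniformly at random, and extend it by uniformly random outgoing edges until a node repeats or no edge is available. This walk traces exactly a given cycle $C$ with probability at least $k^{-1}\Delta^{-|C|}$. These events are disjoint, so $\sum_C\Delta^{-|C|}\le k$. By convexity,
$$\ln N\le\ln k+\mathrm E|\Gamma|\,\ln\Delta.$$

The changes of layer around a cycle sum to zero. A cycle therefore has at most $s$ right edges for each wrong one, and Eq. (1) gives $\mathrm E|\Gamma|\le(s+1)k\mu$. Lemma 1 with $D=(s+1)k\ln\Delta$ completes the proof. ∎

### Proof of the lower bound

A *ladder* from $P$ to $P'$ consists of node sets $\mathbf S_1,\dots,\mathbf S_h$ of size $\sigma$, node sets $\mathbf T_1,\dots,\mathbf T_h$ of size $\tau$, and $h$ *rungs*, all disjoint. A rung is an acyclic graph with designated entry and exit nodes. The other edges are
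$$P\Rightarrow\mathbf S_1\Rightarrow\cdots\Rightarrow\mathbf S_h,\qquad \mathbf T_1\Rightarrow\cdots\Rightarrow\mathbf T_h\Rightarrow P',$$
together with all edges from $\mathbf S_i$ to the entries of rung $i$ and from its exits to $\mathbf T_i$.

Call a path from an entry to an exit a *crossing*. Every path from $P$ to $P'$ contains exactly one crossing, and a crossing of rung $i$ lies on $\sigma^i\tau^{h-i+1}$ such paths. Each $\mathbf S_i$ and each $\mathbf T_i$ remains a set of twins as long as only edges inside rungs are removed.

In a *simple* ladder, $\sigma=4$, $\tau=2$, and each rung is one edge. It has $8h$ nodes besides $P$ and $P'$. Its paths from $P$ to $P'$ have length $h+4$, and $2^{h+i+1}$ of them use rung $i$.

*Two wrong edges.* Close a simple ladder by identifying $P'$ with $P$, and obtain $G^*$ by reversing the two edges $\mathbf T_h\Rightarrow P$. The reach is at most $h+3$. The surviving rungs carry distinct powers of two as their cycle counts, so the last of them lies on more than half of the cycles. By Eq. (2), an edge that is not a rung lies on at most half. Step 4 therefore removes all $h$ rungs.

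Taking $h=\min\{\lfloor(n-1)/8\rfloor,\,s-3\}$ gives $\Omega(\min\{n,s\})$ removals. If this $h$ is less than 1, use instead a four-cycle with two consecutive wrong edges, which has reach 1. This proves the lower bound when $k<64$ or $n<256$.

*Many wrong edges.* Let $J\ge2$ and take *hubs* $H_0,\dots,H_{4^J}$. For $1\le r\le4^J$, add a two-node set $\mathbf L_r$ and the four wrong edges $H_r\Rightarrow\mathbf L_r\Rightarrow H_{r-1}$. For every *scale* $1\le j<J$ and every $0\le r<4^{J-j-1}$, add a simple ladder
$$\text{from } H_{(4r+1)4^j}\text{ to } H_{(4r+3)4^j},\quad\text{with } h_j=s4^{j+1}-4\text{ rungs.}$$
Placing $H_r$ in layer $2sr$ and $\mathbf L_r$ in layer $2sr-s$ shows that the reach is at most $s$. No hub is an end of two ladders. Here and in the closed ladder, the largest degree is 9 and the largest blanket has 12 members, both bounds being set by the nodes of the sets $\mathbf S_i$.

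Follow a cycle from its hub of greatest index. It steps back through consecutive hubs until it first enters a ladder. That ladder ends at a hub already visited, which closes the cycle. Each cycle thus uses exactly one rung, and rung $i$ of a ladder of scale $j$ lies on
$$2^{\,h_j+i+1+2\cdot4^j}$$
cycles. Since $h_{j+1}\ge4h_j$, different pairs $(j,i)$ give different exponents.

Suppose that only rungs have been removed so far and that some rung remains. Let $e$ be an edge that is not a rung. The rungs sharing a cycle with $e$ belong to at most one ladder of each scale. Their cycle counts are therefore distinct powers of two, and their sum is less than twice the largest count of any surviving rung. One end of $e$ has a twin, and exchanging the two shows that $e$ lies on at most half of the cycles through each rung. Hence some rung lies on strictly more cycles than $e$. By induction, step 4 removes every rung.

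The instance has $4^{J+1}$ wrong edges and at most $8Js4^J$ nodes. Each scale contributes at least $\frac34s4^J$ rungs, so there are at least $\frac38Js4^J$ rungs in all.

For $k\ge64$ and $n\ge256$, use this construction with $J\ge2$ and $1\le s'\le s$ chosen to maximize $Js'4^J$ subject to $4^{J+1}\le k$ and $8Js'4^J\le n$. Raising $J$ or $s'$ by one multiplies the product by at most 6. So either the product exceeds $n/48$, or $s'=s$ and $4^{J+2}>k$. In both cases it is $\Omega(\min\{n,sk\log k\})$. ∎

### Discussion

Suppose that a network of bounded degree has edges only between consecutive layers and that $k$ of them are reversed. Then the repair changes $O(k\log k)$ edges, however large the network is.

The closed ladder is the opposite extreme. There the repair reverses $(n-1)/8$ right edges and keeps both wrong ones. All cycles of that graph have the same length, so giving short cycles more weight than long ones would not help.

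## 5 General Networks

Let $\rho(n,k)$ be the largest value of $|\mathbf R|$ over all instances with at most $n$ nodes and at most $k$ wrong edges.

**Theorem 2.** There is an absolute constant $c>0$ such that, for $n\ge4$ and $2\le k\le n^2$,
$$c\,n\sqrt k\,\ln^2\!\big(2\min\{k,\,n^2/k\}\big)\;\le\;\rho(n,k)\;\le\;6\,n\sqrt k\,(1+\ln k)^2.$$
In particular, for every fixed $\varepsilon>0$, we have $\rho(n,k)=\Theta(n\sqrt k\log^2k)$ for $2\le k\le n^{2-\varepsilon}$.

### Proof of the upper bound

Put $\ell=1+\ln k$. We show that every subgraph with a cycle satisfies

$$\ln N\le5\mu\,n\sqrt k\,\ell. \tag{3}$$

Let $\varphi(x)=x(1-\ln x)$, with $\varphi(0)=0$. On $[0,1]$ this function is increasing and is at least the binary entropy of $x$. The random cycle $\Gamma$ has entropy $\ln N$ and is determined by its edge indicators. Subadditivity of entropy gives
$$\ln N\le\sum_e\varphi(f(e)).$$

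Number the nodes in a topological order of $G^*$. For a right edge $e$, let $d_e$ be the difference between the numbers of its ends. At most $n$ right edges have any given value of $d_e$. Around a cycle, the distance traveled forward equals the distance traveled backward. Taking expectations and using Eq. (1),

$$\sum_{e\text{ right}}f(e)\,d_e\le nk\mu. \tag{4}$$

Call an edge *long* if it is right and $d_e>2\sqrt k$. At most $k+2n\sqrt k\le3n\sqrt k$ edges are not long. Since $\mu\ge1/k$, each of them contributes at most $\varphi(\mu)\le\mu\ell$ to the entropy bound.

For long edges we use $\varphi(x)\le x\ln(1/y)+y$, which holds for all $y>0$ because $\ln(y/x)\le y/x-1$. Take $y=d_e^{-2}$. As $(\ln d)/d$ decreases for $d\ge2\sqrt2$,
$$\varphi(f(e))\le2f(e)\ln d_e+d_e^{-2}\le f(e)\,d_e\,\frac{\ln(2\sqrt k)}{\sqrt k}+d_e^{-2}.$$
By Eq. (4), the first terms sum to at most $\mu n\sqrt k\,\ell$. The second terms sum to at most $n/\lfloor2\sqrt k\rfloor\le n/\sqrt k\le\mu n\sqrt k$. Adding the three contributions proves Eq. (3).

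Lemma 1 with $D=5n\sqrt k\,\ell$ now gives
$$|\mathbf R|\le5n\sqrt k\,\ell^2+k\ln k+2\le6n\sqrt k\,\ell^2.\qquad∎$$

### Proof of the lower bound

Let $h,t\ge1$ be integers and let $q\ge32^{t+2}$ be a power of two. Put
$$w=32q,\qquad M=32^{t+2}q,\qquad c_j=32^{\,j-t-2}q\quad(1\le j\le t).$$
The nodes of $G$ form the disjoint blocks listed in Table 2.

| Block | Indices | Size |
|---|---|---|
| $\mathbf Y$ | | $M$ |
| $\mathbf U_i$ | $0\le i\le h$ | $w$ |
| $\mathbf X_i$ | $1\le i\le h$ | $q$ |
| $\mathbf W_{a,j}$ | $0\le a<t,\ 1\le j\le t$ | $q$ |
| $\mathbf Z_{a,j}$ | $0\le a<t,\ 1\le j\le t$ | $2^aM$ |
| $\mathbf K_j$ | $1\le j\le t$ | $c_j$ |

*Table 2: The blocks of the lower bound construction.*

The edges are $\mathbf Y\Rightarrow\mathbf U_0\Rightarrow\mathbf U_1\Rightarrow\cdots\Rightarrow\mathbf U_h$ and, for all $i\ge1$ and all $a$ and $j$,
$$\mathbf U_i\Rightarrow\mathbf X_i\Rightarrow\mathbf W_{a,j}\Rightarrow\mathbf Z_{a,j}\Rightarrow\mathbf K_j\Rightarrow\mathbf Y.$$
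Reversing the $w^2$ edges $\mathbf U_0\Rightarrow\mathbf U_1$ gives an acyclic graph, which we take as $G^*$. We call the edges $\mathbf X_i\Rightarrow\mathbf W_{a,j}$ the *decoys of lane $j$*. There are $hq^2t^2$ decoys in all.

**Lemma 2.** Suppose that only decoys have been removed. Suppose also that the lanes above $j$ have no decoys left, lane $j$ has at least one, and the lanes below $j$ have all of theirs. Then every edge lying on the largest number of cycles is a decoy of lane $j$.

The proof is in Appendix A. It follows that step 4 empties the lanes in the order $t,t-1,\dots,1$, so $|\mathbf R|=hq^2t^2$.

It remains to choose the parameters; we make no attempt to optimize constants. For $k<2^{66}$, the bound $\Omega(n)$ for two wrong edges from Section 4 suffices. Otherwise, let $q$ be the largest power of two not exceeding $\sqrt k/2^{18}$. Then $q\ge2^{15}$ and $n/q\ge2^{18}n/\sqrt k\ge2^{18}$. Let $t\ge1$ be the largest integer with
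$$2^{5t+10}\le q\qquad\text{and}\qquad2^{7t+11}\le n/q,$$
and let $h=\lfloor n/(66q)\rfloor$.

There are $w^2\le k$ wrong edges. The number of nodes is at most
$$33hq+(33+t^2)q+t2^tM\le33hq+2^{7t+10}q\le n.$$
We have $hq\ge n/132$ and $q>\sqrt k/2^{19}$. By the maximality of $t$, either $k<2^{10t+68}$ or $n^2/k<2^{14t}$. Hence $t=\Omega(\log(2\min\{k,n^2/k\}))$, and $hq^2t^2$ has the required size. ∎

### Discussion

Each of the three indices of a decoy accounts for one factor in the bound. The index $i$ gives $n\sqrt k$, and the index $a$ gives one logarithm. Decoys with different pairs $(i,a)$ extend to geometrically different numbers of cycles, so only a few classes of decoys compete at any time. The second logarithm comes from cycles that use many wrong edges. Lane $j$ can be traversed $c_j$ times by one cycle, so the highest surviving lane dominates the others.

Dividing the upper bound by $k$ shows that $|\mathbf R|$ is always $O(n)$ times the size of a minimum feedback arc set. Together with the closed ladder, this shows that the approximation ratio of step 4 is $\Theta(n)$. Repeatedly deleting all edges of an arbitrary cycle has a guarantee of the same order.

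## 6 Cycles Created by Edge Reversal

The correctness proof in [MT99] asserts that step 5 creates no cycles. Its argument shows that an edge can be added to an acyclic graph in at least one of its two directions. The safe direction need not be the reversed one, and the failure can be extensive.

**Theorem 3.** For every $h\ge1$ there is an instance with $106h+1$ nodes, maximum degree at most 175, and five wrong edges, for which the graph produced by step 5 contains $h$ node-disjoint cycles.

**Proof.** Take a ladder with $\sigma=85$ and $\tau=5$, closed as in Section 4, so that the five edges $\mathbf T_h\Rightarrow P$ are wrong. Each rung has nodes $X,Y,U_1,U_2,U_3,V_1,V_2,V_3$ and two-node sets $\mathbf A,\mathbf A',\mathbf C',\mathbf C$. Its edges are
$$\mathbf A\Rightarrow\mathbf A'\Rightarrow X\to Y\Rightarrow\mathbf C'\Rightarrow\mathbf C,$$
$$X\Rightarrow\{V_1,V_2,V_3\},\qquad\{U_1,U_2,U_3\}\Rightarrow Y,\qquad U_1\to V_1.$$
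The entries are $\mathbf A\cup\{U_1,U_2,U_3\}$ and the exits are $\mathbf C\cup\{V_1,V_2,V_3\}$. There are $16+12+12+1=41$ crossings.

First consider one rung alone, and repeatedly remove an edge lying on the most crossings.

1. The edge $X\to Y$ lies on 16 crossings and every other edge on at most 14, so it is removed first.
2. The four edges $\mathbf A'\Rightarrow X$ and $Y\Rightarrow\mathbf C'$ now lie on disjoint sets of 6 crossings. Every other edge lies on at most 4, so these four are removed next.
3. The only remaining crossing is the edge $U_1\to V_1$, which is removed last.

Before each removal, let $x$ be the number of remaining crossings and $y$ the number through the chosen edge. The successive pairs $(x,y)$ are
$$(41,16),\ (25,6),\ (19,6),\ (13,6),\ (7,6),\ (1,1).$$
Each satisfies $y>(x+3)/5$.

We claim that step 4 carries out this process on rungs $h,h-1,\dots,1$ in turn. Suppose that it has done so up to some point in rung $i$. Take as the unit the number of cycles through one crossing of that rung. The corresponding number falls by a factor of 17 from each rung to the preceding one. Hence the earlier rungs together carry fewer than $41/16<3$ units, and each of their edges carries at most $16/17<y$. By Eq. (2), an edge outside the rungs carries at most $(x+3)/5<y$. This proves the claim.

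After step 5, every rung contains the cycle $Y\to X\to V_1\to U_1\to Y$. ∎

### Discussion

In this instance five deletions would have made the input acyclic, while the output needs at least $(n-1)/106$. The last step of GS only directs undirected edges, so the cycles persist. The correctness of GS under error-free tests is unaffected, since step 4 then has nothing to remove.

Acyclicity is easy to guarantee: reinsert each removed edge in the direction given by a topological order of the graph left by step 4. This does not improve Theorems 1 and 2. In their constructions every removed edge closes a cycle when restored alone, so every one of them would still be reversed.

## 7 Discussion and Related Work

The stability of test-based algorithms is discussed informally by Spirtes, Glymour and Scheines [SGS93]. Colombo and Maathuis [CM14] study how test errors make the output of the PC algorithm depend on the order of the variables. Harviainen, Parviainen and Sharma [HPS26] ask when a network is identifiable from an oracle that makes a bounded number of errors. Our question concerns the additional errors introduced by the step that enforces acyclicity.

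Treating feedback arc set as a set cover problem over cycles is well established; see Baharev et al. [BSNA21]. Hecht [Hec18] studies a weighted greedy rule of this type, called GREEDY-CUT, and gives a small example on which it misses the optimum. The analysis of greedy set cover by Johnson [Joh74] and Lovász [Lov75] gives $|\mathbf R|\le k(1+\ln N)=O(kn\log n)$. That bound says nothing once $k\ge n$, whereas Theorem 2 gives $o(n^2)$ whenever $k=o(n^2/\log^4n)$.

Several of our ingredients come from earlier work. Lemma 1 refines the usual set cover calculation, and the ladder borrows the geometrically growing sets of the classical bad examples for greedy set cover. The comparison of forward and backward distances in Eq. (4) follows Huang, Ma, Shapira, Sudakov and Yuster [HMS+13]. They used it to prove that every feedback arc set of an Eulerian graph with $n$ nodes and $m$ edges has at least $m^2/(2n^2)+m/(2n)$ edges. We apply it to the edge probabilities of a random cycle. Counting by entropy, and the switching arguments of Appendix A, are standard techniques.

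Better repairs exist. Building on Seymour [Sey95], Even, Naor, Schieber and Sudan [ENSS98] find in polynomial time a feedback arc set of size $O(k\log k\log\log k)$ when the minimum has size $k$. Using their algorithm in step 4, with the reinsertion rule of Section 6, bounds the number of changed edges independently of $n$. It also avoids counting the cycles through an edge, which is #P-complete [Val79].

Our results are worst-case statements about the plain GS algorithm. They do not describe typical errors, and they do not cover the randomized version of GS, which selects edges by confidence. For $k=n^{2-o(1)}$, the two bounds of Theorem 2 may differ by a factor of $O(\log^2n)$.

## 8 Conclusion

We determined how far greedy cycle removal can amplify $k\ge2$ wrong edges. The worst case is $\Theta(n\sqrt k\log^2k)$ changed edges for $k\le n^{2-\varepsilon}$. With a fixed degree bound of at least 9 and reach $s$, it is $\Theta(\min\{n,sk\log k\})$. Small Markov blankets therefore do not keep errors local, although they limit the damage when the errors also have short reach. Reversing all removed edges can leave linearly many cycles, and reinserting them along a topological order corrects this.

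## Appendix A: Computation of the Edge Probabilities in Lemma 2

Call a path through the blocks
$$\mathbf Y,\ \mathbf U_0,\dots,\mathbf U_i,\ \mathbf X_i,\ \mathbf W_{a,j'},\ \mathbf Z_{a,j'},\ \mathbf K_{j'}$$
a *lap* in lane $j'$. The cycles are exactly the nonempty cyclic sequences of node-disjoint laps. Write $\mathbf X$ for the union of the blocks $\mathbf X_i$, and $\mathbf W$ for the union of the blocks $\mathbf W_{a,j'}$.

A cycle has at most $c_{j'}$ laps in lane $j'$. It thus has fewer than $c_j/31$ laps in the lanes below $j$, and fewer than $2c_j\le q/512$ laps in all. In particular, it uses fewer than $q/2$ nodes of any block, of $\mathbf X$, and of $\mathbf W$.

All decoys mentioned below are present in the current graph. Let $\nu$ be the largest value of $f$ on a decoy of lane $j$. We show that every edge other than these decoys has $f<\nu$.

**The lower lanes.** Let $W\in\mathbf W_{a,j'}$ with $j'<j$. This block consists of twins, so $f(W)\le c_{j'}/q\le c_j/(32q)$. In a cycle through a decoy $X\to W$, we can replace $X$ by any of at least $q/2$ unused nodes of its block. The resulting cycle contains $W$, and it determines both the original cycle and the replacement. Therefore

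$$f(X\to W)\le\frac{2f(W)}q\le\frac{c_j}{16q^2}. \tag{5}$$

Summing the first inequality over all such $W$ gives, for each $X\in\mathbf X$,

$$\Pr(\Gamma\text{ leaves }X\text{ by a decoy of a lower lane})\le\frac2q\cdot\frac{c_j}{31}\le\frac{c_j}{8q}. \tag{6}$$

**Switching between decoys.** A decoy $e$ from $\mathbf X_i$ to $\mathbf W_{a,j}$ has *level* $\lambda(e)=ti+a$. Each level contains at most $q^2$ decoys of lane $j$, and at most $q$ of them meet any one node.

For decoys $e,e'$ of lane $j$, let $E(e,e')$ be the event that $\Gamma$ contains $e$ and that each end of $e'$ is either an end of $e$ or off $\Gamma$. We claim that

$$\Pr(E(e,e'))\le2^{\,1+\lambda(e)-\lambda(e')}\,\nu\qquad\text{if }\lambda(e)\le\lambda(e'). \tag{7}$$

Let the indices of $e$ and $e'$ be $(i,a)$ and $(i',a')$, so that $i\le i'$. Take a cycle in this event. In its lap through $e$, delete the three nodes between $\mathbf U_i$ and $\mathbf K_j$. In their place put an unused node from each of $\mathbf U_{i+1},\dots,\mathbf U_{i'}$, then the two ends of $e'$, then an unused node of $\mathbf Z_{a',j}$. Since $w/2\ge2^t$, the number of ways to do this is at least
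$$2^{t(i'-i)}\cdot2^{a'}M/2.$$
The new cycle contains $e'$. Together with the deleted node of $\mathbf Z_{a,j}$, for which there are $2^aM$ possibilities, it determines the old cycle and all choices. Hence
$$\Pr(E(e,e'))\,2^{t(i'-i)+a'-1}M\le f(e')\,2^aM,$$
which gives Eq. (7).

**The probability at one node.** We claim that for every node $V$,

$$\sum_{e\text{ a decoy of lane }j\text{ at }V}f(e)\le9q\nu. \tag{8}$$

This is clear if there are at most $q$ such decoys. Otherwise, let $\mathbf F$ consist of $q$ of them with the highest levels, and let $\lambda_0$ be the lowest level in $\mathbf F$. Their ends other than $V$ are distinct, and lie all in $\mathbf X$ or all in $\mathbf W$. Every cycle therefore misses at least $q/2$ of these ends.

For a decoy $e\notin\mathbf F$ of lane $j$ at $V$, Eq. (7) now gives
$$\frac q2\,f(e)\le\sum_{e'\in\mathbf F}\Pr(E(e,e'))\le q\,2^{\,1+\lambda(e)-\lambda_0}\nu.$$
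These decoys have levels at most $\lambda_0$, with at most $q$ on each level. They contribute at most $4q\nu\sum_{d\ge0}2^{-d}=8q\nu$ in total. The members of $\mathbf F$ contribute at most $q\nu$, which proves Eq. (8).

**A lower bound on $\nu$.** We claim that

$$\nu\ge\frac{c_j}{8q^2}. \tag{9}$$

Suppose not, so that $q\nu<c_j/(8q)\le2^{-13}$. Let $e^*$ be a decoy of the highest level in lane $j$. By Eqs. (6) and (8), the probability that $\Gamma$ meets an end of $e^*$ is at most $18q\nu+c_j/(8q)\le19\cdot2^{-13}$.

If a cycle misses both ends of $e^*$ and some node of $\mathbf K_j$, an additional lap through $e^*$ can be inserted into it. Deleting that lap recovers the cycle. The cycles of this kind therefore have total probability at most $f(e^*)\le2^{-13}$.

Consequently, with probability greater than $1/2$, the cycle $\Gamma$ misses both ends of $e^*$ and contains $c_j$ decoys of lane $j$. Summing Eq. (7) over the decoys $e$ of lane $j$,
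$$\frac{c_j}2<\sum_e\Pr(E(e,e^*))\le q^2\nu\sum_{d\ge0}2^{1-d}=4q^2\nu.$$
This contradicts our supposition and proves Eq. (9).

**Comparison with the other edges.** We use $c_j\le8q^2\nu$ in each of four cases.

- A decoy of a lower lane has $f\le\nu/2$, by Eq. (5).
- Every node of $\mathbf X\cup\mathbf W$ has $f\le10q\nu$, by Eqs. (6) and (8) and the bound on $f(W)$ in the lower lanes. The blocks $\mathbf U_i$ and $\mathbf Z_{a,j'}$ are sets of at least $w$ twins. By Eq. (2), an edge entering $\mathbf X$ or leaving $\mathbf W$ has $f\le10q\nu/w<\nu$.
- A node of $\mathbf U_i$ has $f\le2c_j/w$ by symmetry, and its parents form a set of at least $w$ twins. An edge entering it has $f\le2c_j/w^2\le\nu/64$.
- An edge entering or leaving a block $\mathbf K_{j'}$ has its other end in a set of at least $M$ twins. It has $f\le1/M=c_1/(32q^2)\le\nu/4$.

These cases cover every edge that is not a decoy of lane $j$, which proves Lemma 2. ∎
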